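\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{makecell}
\usepackage[linesnumbered,ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwProg{On}{on}{:}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\A{\mathcal{A}}
\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\G{\mathcal{G}}
\newcommand\I{\mathbb{I}}
\newcommand\X{\mathcal{X}}
\newcommand\HH{\mathcal{H}}
\newcommand\adv{\mathsf{Adv}}
\newcommand\lap{\mathrm{Lap}}
\newcommand\ld{\mathtt{LD}}
\newcommand\opt{\mathrm{OPT}}
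\newcommand\tv{\mathrm{TV}}
\newcommand\dom{\mathrm{dom}}
\newcommand\query{\mathsf{Query}}
\newcommand\reveal{\mathsf{Reveal}}
\newcommand\abt{\mathsf{AboveThreshold}}
\newcommand\one{\mathbf{1}}
\newcommand\tO{\tilde{O}}

\title{The Universality of Experts in Differentially Private Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Differentially private online learning of infinite hypothesis classes has so far needed a separate algorithm for each setting, with bounds much weaker than those for finitely many experts. We show that the finite problem is universal. For every class of Littlestone dimension $d$ and every horizon $T$, any $(\varepsilon,\delta)$-private algorithm for prediction from $(dT/\delta)^{O(d)}$ experts can be turned, as a black box, into a proper $(\varepsilon,2\delta)$-private online learner whose regret is larger by at most one. This holds for oblivious and adaptive adversaries, and for realizable, small-loss, agnostic and tracking guarantees. Since $2^d$ experts form a class of dimension $d$, the two problems are equivalent up to a logarithmic factor in the dimension. The proof constructs, for every Littlestone class, a \emph{local} form of the probabilistic representations that characterize pure private learning, with a size that is optimal in the worst case. The reduction even preserves pure privacy as long as no hypothesis is published in full. As a consequence, every Littlestone class can be learned under pure privacy against adaptive adversaries, with $\mathrm{poly}(d,\log T,\log Q)/\varepsilon$ mistakes, if the model is exposed through $Q$ prediction requests. With published hypotheses, no infinite class is learnable in this setting.
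\end{abstract}

\section{Introduction}

A model that is retrained as personal records arrive can leak those records through any of its updates. Differential privacy (DP)~\citep{dwork2006} prevents this by requiring that the whole sequence of models has almost the same distribution when one record is changed. A basic question is how much accuracy this requirement costs.

Without privacy, online classification has a simple structure. One first solves online prediction from experts (OPE). One then applies a theorem of~\citet{bendavid2009}: over $T$ rounds, a class of Littlestone dimension $d$ can be simulated by $T^{O(d)}$ experts. Every guarantee for experts thus becomes a guarantee for every learnable class.

This reduction is not private. Its experts are copies of an online learner trained on the data. One example can change their advice in all later rounds, and publishing an expert can expose that example. Private OPE and private learning of infinite classes have therefore developed separately. For $N$ experts, there are private algorithms for many settings, with bounds that are small polynomials in $\log N$~\citep{asi2023near,asi2023private,asi2024lazy,liye2026}. For Littlestone classes, each setting has required its own construction, and the dependence on $d$ is far worse~\citep{golowich2021,lyu2026,li2025}.

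\citet{li2024} found a private reduction in an important special case. If a class is PAC learnable under pure DP, it has a \emph{probabilistic representation}~\citep{beimel2019}. This gives a random finite list of hypotheses that is drawn without looking at the data and is likely to contain one that fits the data. Any private OPE algorithm can be run on that list. The method has two limits. Some classes of Littlestone dimension $2$ have no probabilistic representation of bounded size~\citep{feldman2015}. Also, an adaptive adversary can choose examples that no member of the list fits. Indeed, \citet{li2024} prove that no infinite class is learnable against such adversaries under pure DP.

We ask whether approximate DP removes both limits. Does every private algorithm for experts give a private algorithm for every Littlestone class?

\subsection{Main Results}

We show that it does. Throughout, $d$ is the Littlestone dimension, and $\tO$ hides factors polylogarithmic in $d$, $T$ and $1/\delta$.

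\paragraph*{Experts are universal.} Our main result (Theorem~\ref{thm:complete}) converts any private OPE algorithm for $N=(dT/\delta)^{O(d)}$ experts into a proper private learner for any class of dimension $d$. The conversion keeps $\varepsilon$, doubles $\delta$, and adds at most one to the regret. Fix $T$, $\varepsilon$, a type of adversary and a notion of regret. Let $\mathsf{Exp}(N,\delta)$ be the optimal private regret for $N$ experts with binary losses, and let $\mathsf{Lit}(d,\delta)$ be that of proper learners for the hardest class of dimension $d$. Then
\begin{equation}
\label{eq:sandwich}
\mathsf{Exp}(2^d,\delta)\ \le\ \mathsf{Lit}(d,\delta)\ \le\ \mathsf{Exp}\big(2^{O(d\log(dT/\delta))},\,\delta/2\big)+1.
\end{equation}
Thus an improved algorithm for experts improves the bound for all Littlestone classes, and a lower bound for any Littlestone class is a lower bound for experts. Table~\ref{tab:results} shows what follows from the OPE algorithms known today.

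The underlying theorem is not specific to regret minimization. It applies to any private algorithm that sees domain points only through the advice of experts (Theorem~\ref{thm:transfer}). This includes batch algorithms and algorithms that protect users holding many examples.

\paragraph*{A representation theorem for the Littlestone dimension.} We define \emph{local representations}. These behave exactly like a random hypothesis on any $n$ points, although they need not come from any distribution over hypotheses. An error $\eta$ arises only when a whole hypothesis has to be produced. Every Littlestone class has a local representation of size $O(d\log(dn/\eta))$ (Theorem~\ref{thm:rep}). Every class needs size $\Omega(d)$, and for large $n$ some classes need size $\Omega(d\log(n/\eta))$ (Theorem~\ref{thm:replower}). Up to a logarithmic factor, the Littlestone dimension is therefore the local version of the representation dimension.

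\paragraph*{Pure DP against adaptive adversaries.} Our reduction adds to $\delta$ only when it publishes a hypothesis. Suppose that the learner instead hosts its model and answers up to $Q$ adaptively chosen prediction requests. We show that every Littlestone class is then learnable under \emph{pure} DP against \emph{adaptive} adversaries, with $O(d^3\log^4(d(T+Q))/\varepsilon)$ mistakes (Theorem~\ref{thm:hosted}). So the linear lower bound of~\citet{li2024} needs an adversary that inspects the model at superpolynomially many points.

\begin{table}[t]
\caption{Regret bounds that follow from Theorem~\ref{thm:complete}. The new learners are proper, and the earlier ones are improper. The notation $\tO_d$ hides further dependence on $d$. A dash means that we know of no earlier bound for that setting.}
\label{tab:results}
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{llcc}
\toprule
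Setting & Adversary & Previous bound & Corollary~\ref{cor:rates}\\
\midrule
Realizable & Oblivious & \makecell{$\tO(d^{9.5}/\varepsilon)$\\ \citep{lyu2026}} & $\tO(d^{3/2}/\varepsilon)$\\
\midrule
Best loss at most $L$ & Oblivious & -- & $\tO\big(\sqrt{dL/\varepsilon}+dL^{1/3}/\varepsilon^{2/3}+d^{3/2}/\varepsilon\big)$\\
\midrule
Agnostic & Oblivious & \makecell{$\tO(\sqrt{dT})+\tO_d(T^{1/3}/\varepsilon^{2/3})$\\ \citep{li2025}} & $\tO\big(\sqrt{dT}+dT^{1/3}/\varepsilon^{2/3}\big)$\\
\midrule
$\kappa\ge1$ switches & Oblivious & -- & $\tO\big(\sqrt{\kappa dT}+\kappa dT^{1/3}/\varepsilon^{2/3}\big)$\\
\midrule
Agnostic & Adaptive & \makecell{$\tO(d\sqrt{T}/\varepsilon)+\tO_d(T^{1/3}/\varepsilon^{2/3})$\\ \citep{li2025}} & $\tO(d\sqrt{T}/\varepsilon)$\\
\bottomrule
\end{tabular}%
}
\end{table}

\subsection{Related Work}

Pure private PAC learning is characterized by the representation dimension~\citep{beimel2019,feldman2015}. Under approximate DP, the learnable classes are exactly the Littlestone classes~\citep{alon2022}. \citet{ghazi2021} obtained a sample complexity polynomial in $d$ through their notion of irreducibility, which~\citet{lyu2026} refined. \citet{moran2026} reduced the bound to $O(d\log d)$, and~\citet{stemmer2026} proved a matching lower bound for some classes of VC dimension two. \citet{dharangutte2026} characterize the sample complexity by a different relaxation of probabilistic representations, in which the distribution may depend on most of the labeled sample.

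The work closest to ours in technique is that of~\citet{moran2026}. They rank the locally realizable functions, isolate each one by a small witness set, and use weights that grow geometrically with the rank. Our Lemma~\ref{lem:rank} is a variant of their ranking, and we use weights of the same form. They show that a draw from a suitable Gibbs distribution over data-dependent candidates is private. A black-box reduction needs more, because an arbitrary algorithm may react to a change in the advice of a single expert among $N$. Our new ingredients are an \emph{exactly} additive, signed extension of these weights and the simulation of experts built on it. Exactly consistent local distributions, and their description by signed measures, are familiar from the hierarchy of~\citet{sherali1990} and from the theory of non-signaling correlations~\citep{abramsky2011}.

\citet{golowich2021} gave the first private online learners for Littlestone classes. \citet{lyu2026} made the mistake bound polynomial in $d$ for oblivious adversaries. \citet{li2025} obtained $O_d(\log T)$ mistakes against adaptive adversaries, as well as the first agnostic bounds. Lower bounds that grow with $T$ appear in~\citep{cohen2024,li2024,sanyal2026}. The OPE algorithms that we use are stated in Appendix~\ref{app:prelim}.

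The model of Section~\ref{sec:pure} is related to private prediction from a fixed training set~\citep{dworkfeldman2018,naor2023}, and to private online prediction~\citep{kaplan2023,sanyal2026}, where each prediction is followed by its label. In our model, the training examples arrive online and are private, while the requests are unlabeled and public. Our algorithm for it uses the private multiplicative weights method of~\citet{hardt2010}.

\section{Preliminaries}

\paragraph*{Notation.} A \emph{pattern} $\sigma$ is a function from a finite set $\dom(\sigma)\subseteq\X$ to $\{0,1\}$, and $|\sigma|=|\dom(\sigma)|$. We write $f\supseteq\sigma$ if the function or pattern $f$ extends $\sigma$, and $f|_U$ for the restriction of $f$ to $U$. A pattern is \emph{realizable} if some $h\in\HH$ extends it. A function $f$ is \emph{$p$-locally realizable} if $f|_U$ is realizable whenever $|U|\le p$. Total variation distance is denoted by $\tv$. The domain $\X$ is arbitrary, and every distribution over hypotheses that we construct has finite support.

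\subsection{Online Learning}

Let $\HH\subseteq\{0,1\}^\X$ and $T\ge2$. In round $t\in[T]$, the learner publishes a hypothesis $h_t$ and receives an example $(x_t,y_t)$. It is \emph{proper} if $h_t\in\HH$ always. For $\kappa\ge0$, let $\opt_\kappa$ be the least number of mistakes made by a sequence of hypotheses from $\HH$ that changes at most $\kappa$ times. The \emph{regret} of the learner is
\begin{equation*}
\E\left[\sum_{t=1}^T\I[h_t(x_t)\ne y_t]-\opt_\kappa\right].
\end{equation*}
An \emph{oblivious} adversary fixes all examples in advance. An \emph{adaptive} adversary chooses $(x_t,y_t)$ after seeing $h_1,\dots,h_{t-1}$. An adversary is \emph{$L$-bounded} if it keeps $\opt_\kappa\le L$ whatever the learner publishes.

A \emph{regime} consists of $T$, $\kappa$, $L$ and a type of adversary. The regret in a regime is the worst regret against $L$-bounded adversaries of that type. For $\kappa=0$, the choice $L=0$ is the realizable setting, $L=T$ is the agnostic setting, and the values in between give small-loss bounds. The case $\kappa\ge1$ is known as tracking.

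In OPE with $N$ experts, the algorithm publishes $i_t\in[N]$, receives a loss vector $\ell_t\in\{0,1\}^N$, and pays $\ell_t(i_t)$. Regret and regimes are defined in the same way, with experts in place of hypotheses.

A \emph{decision tree} is a finite binary tree in which each internal node carries a point of $\X$ and has one child for each label. A function $f:\X\to\{0,1\}$ \emph{reaches} the leaf obtained by following its labels from the root.

\begin{definition}[Littlestone Dimension~\citep{littlestone1988}]
The Littlestone dimension $\ld(\HH)$ is the largest $d$ for which some decision tree has all leaves at depth $d$ and every leaf reached by a member of $\HH$.
\end{definition}

We assume throughout that $1\le d=\ld(\HH)<\infty$.

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy]
Two streams are \emph{neighbors} if they differ in at most one round. An algorithm $\A$ is $(\varepsilon,\delta)$-DP if all neighbors $S_1,S_2$ and all sets $O$ of output sequences satisfy
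\begin{equation*}
\Pr[\A(S_1)\in O]\le e^\varepsilon\Pr[\A(S_2)\in O]+\delta.
\end{equation*}
The case $\delta=0$ is called pure DP.
\end{definition}

\paragraph*{Privacy with adaptive adversaries.} We use the game of~\citet{jain2023}. In each round, an adversary $\adv$ looks at the earlier outputs and proposes two inputs. They must be equal in all rounds but one. The algorithm receives the $b$-th input, where $b\in\{1,2\}$ is fixed and hidden. The \emph{view} of $\adv$ consists of its coins and all outputs. The algorithm is \emph{adaptively $(\varepsilon,\delta)$-DP} if, for every $\adv$, the views for the two values of $b$ satisfy the inequality above. In an adaptive regime, privacy always means adaptive privacy.

\section{Local Representations}
\label{sec:rep}

In this section, we define the object that replaces a probabilistic representation, and we show that every Littlestone class has a small one.

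\subsection{Definition and an Example}

The reduction of~\citet{li2024} needs, in effect, a distribution over functions under which every realizable pattern on $T$ points has probability at least $e^{-s}$. About $e^s$ independent draws then serve as experts. A run of the learner never needs the whole distribution, however. It evaluates the experts on $T$ points and publishes at most $T$ of them. The following definition keeps only what these two operations require.

\begin{definition}[Local Representation]
\label{def:rep}
An \emph{$(n,\eta)$-local representation} assigns a mass $m(\sigma)\ge0$ to every pattern with $|\sigma|\le n$, where $m(\emptyset)=1$. To each pattern of positive mass, it also assigns a finitely supported distribution $\pi_\sigma$ over functions that extend $\sigma$. For every $\sigma$ and every $W\supseteq\dom(\sigma)$ with $|W|\le n$, we require
\begin{gather}
\sum_\tau m(\tau)=m(\sigma),\label{eq:exact}\\
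\tv\Big(\pi_\sigma,\ \sum_\tau\frac{m(\tau)}{m(\sigma)}\,\pi_\tau\Big)\le\eta\qquad\text{if }m(\sigma)>0,\label{eq:approx}
\end{gather}
where $\tau$ ranges over the extensions of $\sigma$ to $W$ that have positive mass. The representation has \emph{size at most $s$} for $\HH$ if $m(\sigma)\ge e^{-s}$ for every realizable $\sigma$ with $|\sigma|\le n$.
\end{definition}

If $\eta=0$, then $m(\sigma)$ is the probability that a draw from $\pi_\emptyset$ extends $\sigma$, and we are back to an ordinary distribution. It is essential that~\eqref{eq:exact} holds exactly even when $\eta>0$. We will simulate far more than $1/\eta$ experts, so we can afford an error of $\eta$ only for the few that get published.

For an example, take the point functions $f_x$ over $\mathbb{N}$ and a number $\lambda\ge2n$. A pattern with a single $1$, at $x$, gets mass $1/\lambda$, and its distribution is concentrated on $f_x$. An all-zero pattern $\sigma$ gets mass $1-|\sigma|/\lambda$, and its distribution is concentrated on the zero function. All other patterns get mass $0$. Then~\eqref{eq:exact} holds, and~\eqref{eq:approx} holds with $\eta=2n/\lambda$. No distribution over functions has these marginals, since it would give probability $1/\lambda$ to infinitely many disjoint events. The representation pretends that $\mathbb{N}$ has exactly $\lambda$ elements, and $n$ points are too few to contradict this.

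\subsection{A Construction for Every Littlestone Class}

In the example, the zero function stands for $\lambda$ hypotheses. In general, we enlarge $\HH$ to a class $\F$ and give each $f\in\F$ a rank $r(f)\in\{0,\dots,d\}$, so that $f$ stands for $\lambda^{r(f)}$ hypotheses. We raise ranks for as long as a rank-weighted Littlestone dimension stays at most $d$. When no rank can be raised, each $f$ has a neighborhood $B_f\subseteq\F$, specified by the labels of a few points, in which every other function has a smaller rank.

We now want to count the hypotheses that extend a pattern. We declare that $B_f$ has \emph{exactly} $\lambda^{r(f)}$ elements. These declarations cannot conflict, because the indicators of the sets $B_f$ are triangular with respect to the rank and hence linearly independent. We show that the indicator of $\{f\in\F:f\supseteq\sigma\}$ is an integer combination of them. Linearity then assigns a count to $\sigma$, and~\eqref{eq:exact} is automatic.

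The remaining difficulty is that some coefficients are negative, as in the count $\lambda-|\sigma|$ above. We show that each negative term is a lower-rank correction to a positive term, and that the corrections are few. A polynomially large $\lambda$ makes them negligible. All counts are then nonnegative, and the dominant terms define $\pi_\sigma$.

\begin{theorem}
\label{thm:rep}
Let $\ld(\HH)=d$, $n\ge1$, $\eta\in(0,1)$ and $p\ge d+1$. Then $\HH$ has an $(n,\eta)$-local representation of size at most
\begin{equation*}
d\ln\frac{6(n+p(d+1))}{\eta}+\ln2
\end{equation*}
in which every $\pi_\sigma$ is supported on $p$-locally realizable functions.
\end{theorem}

The parameter $p$ will be used to make our learners proper. For $p=d+1$ and $n\ge d^2$, the size is $O(d\log(n/\eta))$. This cannot be improved in general.

\begin{theorem}
\label{thm:replower}
If $\ld(\HH)=d\le n$, every $(n,\eta)$-local representation has size at least $d\ln2$ for $\HH$. Moreover, let $d$ be even, $0<\eta\le1/9$ and $n\ge\max(d^2,3d\ln(1/\eta))$. Then some class of Littlestone dimension $d$ requires size at least $\frac d8\ln(n/\eta)$.
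\end{theorem}

Both theorems are proved in Appendix~\ref{app:rep}.

\section{A General Reduction to Experts}
\label{sec:reduction}

We first use a local representation to simulate experts. We then show that private algorithms stay private when they run on the simulation, and finally specialize to OPE. The proofs are in Appendix~\ref{app:reduction}.

\subsection{A Pool of Virtual Experts}

A virtual expert is not a function at first. It labels each new point at random, with the conditional probabilities given by $m$. When it has to be published, it draws a function from $\pi_\sigma$, where $\sigma$ is the pattern of its labels so far, and it follows that function afterwards. Algorithm~\ref{alg:pool} derives all random labels of an expert from one seed in $[0,1)$, as in arithmetic coding.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwInput{an $(n,\eta)$-local representation $(m,\pi)$; the number of experts $N$}
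Draw independent uniform seeds $u_1,\dots,u_N\in[0,1)$ and mark all experts as hidden\;
$W\gets\emptyset$ and $I(\emptyset)\gets[0,1)$\;
At all times, let $\tau_j$ denote the pattern on $W$ with $u_j\in I(\tau_j)$\;
\On{$\query(x)$}{
  \If{$x\notin W$}{
    For each pattern $\tau$ on $W$, with extensions $\tau^0,\tau^1$ to $x$, cut $I(\tau)$ into consecutive half-open intervals $I(\tau^0),I(\tau^1)$ of lengths $m(\tau^0),m(\tau^1)$\;
    $W\gets W\cup\{x\}$\;
  }
  Set $a(j)\gets\tau_j(x)$ for hidden $j$, and $a(j)\gets f_j(x)$ for revealed $j$\;
  \Return{the advice vector $a\in\{0,1\}^N$}\;
}
\On{$\reveal(j)$}{
  \lIf{$j$ is hidden}{draw $f_j\sim\pi_{\tau_j}$ with fresh coins and mark $j$ as revealed}
  \Return{$f_j$}\;
}
\caption{A pool of virtual experts}
\label{alg:pool}
\end{algorithm}

A \emph{client} is a randomized procedure that calls the pool adaptively, queries at most $n$ distinct points, and reveals at most $k$ distinct experts. The client may declare a call to $\query$ \emph{silent}. The pool executes a silent call as usual, but its answer is discarded. The view of the client consists of its coins and the answers that it receives. The key property of the pool is that silent calls are almost undetectable, however large $N$ is.

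\begin{lemma}
\label{lem:silent}
If the pool ignores all silent calls instead of executing them, the distribution of the client's view changes by at most $k\eta$ in total variation.
\end{lemma}

The second property explains why an adaptive adversary cannot exhaust the pool, as it can a fixed list. Whichever points are queried, a realizable pattern occupies an interval of length at least $e^{-s}$. It is therefore enough that every such interval contains many seeds.

\begin{lemma}
\label{lem:cover}
Suppose that the representation has size at most $s$ for $\HH$. Let $G=\lceil2e^s\rceil$ and $N=(k+1)\lceil G\ln((k+1)G/\beta)\rceil$, where $\beta\in(0,1)$. With probability at least $1-\beta$, the seeds are \emph{good} in the following sense. In every interaction with every client, each $h\in\HH$ agrees with the advice of some expert on all queried points.
\end{lemma}

\subsection{Lifting Private Algorithms}

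A \emph{record} consists of at most $q$ points of $\X$ together with arbitrary side information, such as labels. The side information may flag the record as public, in which case neighboring streams must agree on it. An \emph{advice record} has a vector in $\{0,1\}^N$ in place of each point. An \emph{advice algorithm} $\A$ runs for at most $T$ rounds. In each round, it outputs a message from a countable set and receives an advice record. A message may name experts, and at most $k$ distinct experts are named in a run.

The \emph{lifted algorithm} $\A^\HH$ runs $\A$ together with a pool. It outputs each message of $\A$, along with $\reveal(j)$ for each expert $j$ named in it. When a record arrives, it replaces each point $x$ by $\query(x)$ and passes the result to $\A$.

To see why this is private, fix two neighboring streams and silently query all of their points at the start. The pool then becomes a list of $N$ functions whose distribution is the same for both streams, so the privacy of $\A$ applies. The learner cannot make these calls, since it does not know the neighboring stream. By Lemma~\ref{lem:silent}, it does not need to.

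\begin{theorem}
\label{thm:transfer}
Let $\ld(\HH)=d$, $p\ge d+1$ and $\beta\in(0,1/2]$. There is a pool whose size $N$ depends only on $d,p,q,T,k,\beta$ and satisfies
\begin{equation*}
\ln N=O\big(d\log(pqT(k+1)/\beta)\big),
\end{equation*}
such that the following hold for every advice algorithm $\A$.
\begin{enumerate}
\item If $\A$ is $(\varepsilon,\delta)$-DP, then $\A^\HH$ is $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-DP. If in addition $k=0$, then $\A^\HH$ is $(\varepsilon,\delta)$-DP. Both statements also hold for adaptive DP.
\item The function published for an expert is $p$-locally realizable and agrees with the advice of that expert on the entire stream.
\item The seeds are good with probability at least $1-\beta$. In that case, each $h\in\HH$ agrees with the advice of some expert on the entire stream, however the stream is generated.
\item Against an oblivious adversary, the run is within total variation $\beta$ of a run in which all advice is fixed before $\A$ starts. Against an adaptive adversary, it is within $\beta$ of a run in which the advice of each round is fixed before the message of that round. Items 2 and 3 hold in these runs too.
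\end{enumerate}
\end{theorem}

In item 4, the distance refers to the joint distribution of the records, the advice, the messages and the published functions.

\subsection{Equivalence with Prediction from Experts}

An OPE algorithm is an advice algorithm with $q=1$ and $k=T$. It turns advice $a_t$ and a label $y_t$ into the losses $\ell_t(j)=\I[a_t(j)\ne y_t]$. Its lifted version may publish functions outside $\HH$. For large $p$, however, a $p$-locally realizable function is close at every point to a mixture of members of $\HH$. Publishing a draw from that mixture makes the learner proper. This gives our main theorem.

\begin{theorem}
\label{thm:complete}
For all $d\ge1$, $T\ge2$ and $\delta\in(0,1/2)$, there is $N=(dT/\delta)^{O(d)}$ with the following property. Let $\ld(\HH)=d$ and $\varepsilon\le1$. Every OPE algorithm $\A$ for $N$ experts and $T$ rounds can be converted into a proper online learner for $\HH$ such that:
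\begin{enumerate}
\item If $\A$ is (adaptively) $(\varepsilon,\delta)$-DP, then the learner is (adaptively) $(\varepsilon,2\delta)$-DP.
\item In every regime in which $\A$ has regret at most $R$, the learner has regret at most $R+1$.
\end{enumerate}
Conversely, for some class of Littlestone dimension $d$, every proper learner gives an OPE algorithm for $2^d$ experts with the same privacy and regret guarantees. Hence~\eqref{eq:sandwich} holds in every regime.
\end{theorem}

\subsection{Comparing to the Known Bounds}

Applying Theorem~\ref{thm:complete} to existing OPE algorithms gives the following bounds.

\begin{corollary}
\label{cor:rates}
Let $\varepsilon\le1$ and $\delta\in(0,1/2)$. For each row of Table~\ref{tab:results}, every class of Littlestone dimension $d$ has a proper $(\varepsilon,\delta)$-DP learner with the regret in the last column. The learner in the second row does not need to know $L$. In the first row, the expected number of mistakes is
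\begin{equation*}
O\left(\frac{d^{3/2}\log^2(dT/\delta)}{\varepsilon}\right).
\end{equation*}
\end{corollary}

In the realizable setting, the dependence on $d$ is within $\tO(\sqrt d)$ of the $\Omega(d\log T/\varepsilon)$ lower bound of~\citet{li2024}. In the agnostic setting with an oblivious adversary, the bound is $\tO(\sqrt{dT})$ once $T\ge d^3/\varepsilon^4$. Up to logarithmic factors, this is optimal even without privacy~\citep{bendavid2009}.

\section{Pure Differential Privacy Against Adaptive Adversaries}
\label{sec:pure}

When $k=0$, Theorem~\ref{thm:transfer} preserves pure DP. We use this to revisit the impossibility result of~\citet{li2024}.

A \emph{hosted} learner does not publish its hypothesis. In round $t$, the adversary may submit \emph{requests} $x\in\X$ one at a time, and it receives a predicted label for each. Equal requests in one round must get equal answers. The adversary then submits a training example $(x_t,y_t)$. The learner makes a mistake if it would have answered one more request at $x_t$ with $1-y_t$. This hypothetical answer is computed on a copy of its state and is not shown. An adversary that wants to know the answer can request $x_t$ beforehand.

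There are at most $Q$ requests in total. The adversary chooses requests and examples adaptively, and the examples must be realizable. In the privacy game, the requests are public, the two streams differ in one training example, and the view contains all answers.

By Theorem~\ref{thm:transfer}, it suffices to solve this problem for $N$ experts. We keep private exponential weights $w$ with a small learning rate, so that weighted votes have low sensitivity. Following~\citet{hardt2010}, we answer requests from public weights $v$, and we spend privacy only when a request shows that $v$ and $w$ disagree. The private weights keep moving, so the usual bound on the number of corrections does not apply directly. On realizable data, however, the run splits into $O(\log N)$ phases in which $w$ is almost constant. This limits the number of corrections to $O(\log^2N)$. Algorithm~\ref{alg:hosted} gives the details.

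\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwInput{the numbers of experts $N$, rounds $T$ and requests $Q$; privacy parameter $\varepsilon$}
$J\gets\lfloor512\ln N\rfloor+1$, $C\gets J(\lfloor32\ln N\rfloor+1)$, $\rho\gets\varepsilon/\big(256\,C\ln(8CT(T+Q))\big)$\;
Let $w$ and $v$ be uniform on $[N]$, and set $c\gets0$\;
Start $\abt$ with threshold $1/8$, sensitivity $2\rho$ and privacy parameter $\varepsilon/C$\;
\On{a training example with advice $a$ and label $y$}{
  Multiply each $w(j)$ by $e^{-\rho\I[a(j)\ne y]}$ and normalize\;
}
\On{a request with advice $a$}{
  \While{$c<C$}{
    Submit $\langle w-v,b\rangle$ to $\abt$ for $b=a$ and, if the outcome is $\bot$, for $b=\one-a$\;
    \lIf{both outcomes are $\bot$}{leave the loop}
    For the $b$ with outcome $\top$, multiply each $v(j)$ by $e^{b(j)/8}$ and normalize\;
    $c\gets c+1$\;
    \lIf{$J$ divides $c$}{reset $v$ to uniform}
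    \lIf{$c<C$}{start a new instance of $\abt$ with the same parameters}
  }
  \Return{$\I[\langle v,a\rangle\ge1/2]$}\;
}
\caption{Hosted learning with expert advice}
\label{alg:hosted}
\end{algorithm}

\begin{theorem}
\label{thm:hosted}
Let $\ld(\HH)=d$ and $\varepsilon\le1$. There is a hosted learner for $\HH$ that is adaptively $(\varepsilon,0)$-DP and makes
\begin{equation*}
O\left(\frac{d^3\log^4(d(T+Q))}{\varepsilon}\right)
\end{equation*}
mistakes in expectation against every adaptive adversary that submits at most $Q$ requests.
\end{theorem}

The proof is in Appendix~\ref{app:pure}. The theorem includes classes of infinite representation dimension, which are not even PAC learnable under pure DP when the hypothesis is published.

Some dependence on $Q$ is necessary. Let $M=\lfloor Q/T\rfloor\ge2$. Requesting all of $[M]$ in every round turns a hosted learner for point functions into an ordinary learner for point functions over $[M]$. By Theorem~3.5 of~\citet{li2024}, it makes $\Omega(\min(T,\log(Q/T)/\varepsilon))$ mistakes.

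\section{Discussion}

We have shown that private algorithms for experts extend to all Littlestone classes through a single reduction. We close with its limitations and some open questions.

\paragraph*{Improper learners.} The upper bound in~\eqref{eq:sandwich} also holds for improper learners, but our proof of the lower bound uses properness. Moreover, Theorem~\ref{thm:transfer} does not cover an algorithm that publishes a vote of all $N$ experts, since $N$ must exceed $k$. Can such algorithms be lifted as well?

\paragraph*{Dependence on $T$ for a fixed class.} The number of experts grows with $T$, and Theorem~\ref{thm:replower} shows that local representations cannot avoid this. Usually this costs only logarithmic factors. It costs more in the realizable adaptive regime, where private OPE with $N\ge2T$ and $\delta\le T^{-3}$ has regret $\tilde\Omega(\sqrt T)$~\citep{liye2026}. In particular, our reduction does not recover the $O_d(\log T)$ mistake bound of~\citet{li2025}.

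\paragraph*{Computation.} Our results are information-theoretic. The pool has exponentially many experts, and on infinite domains we obtain the ranking from Zorn's lemma. It would be useful to identify natural classes for which the masses $m(\sigma)$ can be computed efficiently.

\newpage
\appendix

\section{Additional Preliminaries}
\label{app:prelim}

The first two results are used only to make our learners proper.

\begin{theorem}[Nets~\citep{blumer1989}]
\label{thm:net}
There is an absolute constant $c_0$ with the following property. Let $\G\subseteq\{0,1\}^\X$ have VC dimension at most $d$, where $d\ge1$. Let $\alpha\in(0,1/2)$, and let $\D$ be a finitely supported distribution on $\X$. Then there is a set $U$ of at most $c_0(d/\alpha)\ln(1/\alpha)$ points such that every $g\in\G$ that vanishes on $U$ has $\E_{x\sim\D}[g(x)]\le\alpha$.
\end{theorem}

\begin{theorem}[Minimax for Littlestone Classes~\citep{hanneke2021}]
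\label{thm:minimax}
If $\G\subseteq\{0,1\}^\X$ has finite Littlestone dimension, then
\begin{equation*}
\inf_P\sup_{x\in\X}\E_{g\sim P}[g(x)]=\sup_\D\inf_{g\in\G}\E_{x\sim\D}[g(x)],
\end{equation*}
where $P$ and $\D$ range over the finitely supported distributions on $\G$ and $\X$.
\end{theorem}

The $\abt$ mechanism with threshold $\theta$, sensitivity $\Delta$ and privacy parameter $\varepsilon$ first draws $\hat\theta=\theta+\lap(2\Delta/\varepsilon)$. Given a value $z$, it outputs $\top$ and halts if $z+\lap(4\Delta/\varepsilon)\ge\hat\theta$. Otherwise it outputs $\bot$. All Laplace variables are independent, and $\Pr[|\lap(b)|>u]=e^{-u/b}$.

\begin{lemma}[\citep{dworkroth2014}]
\label{lem:svt}
If two sequences of values differ by at most $\Delta$ in each entry, then the probabilities of any sequence of outcomes of $\abt$ on them differ by a factor of at most $e^\varepsilon$.
\end{lemma}

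Finally, we list the OPE algorithms used in Corollary~\ref{cor:rates}.

\begin{theorem}
\label{thm:ope}
Let $\varepsilon\le1$, $0<\delta\le1/2$ and $N\ge2$. There are $(\varepsilon,\delta)$-DP algorithms for OPE with the following regret, where $\tO$ hides factors polylogarithmic in $T$ and $1/\delta$.
\begin{enumerate}
\item Against oblivious adversaries with $\opt_0\le L$, where $L$ is unknown~\citep{liye2026}:
\begin{equation*}
\tO\left(\sqrt{\frac{L\log N}{\varepsilon}}+\frac{L^{1/3}\log N}{\varepsilon^{2/3}}+\frac{\log^{3/2}N}{\varepsilon}\right).
\end{equation*}
For $L=0$, the bound is $O\big((\log^{3/2}N\sqrt{\log(1/\delta)}+\log N\log T)/\varepsilon\big)$; see also~\citep{asi2023near}.
\item Against oblivious adversaries~\citep{asi2024lazy}: $\tO\big(\sqrt{T\log N}+T^{1/3}\log N/\varepsilon^{2/3}\big)$.
\item Against oblivious adversaries, with $\kappa\ge1$ switches~\citep{saha2025}: $\tO\big(\sqrt{\kappa T\log N}+\kappa T^{1/3}\log N/\varepsilon^{2/3}\big)$.
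\item Against adaptive adversaries, with adaptive privacy: $O\big(\sqrt{T\log(1/\delta)}\log N/\varepsilon\big)$. This is randomized multiplicative weights, analyzed by advanced composition~\citep{dworkroth2014}.
\end{enumerate}
\end{theorem}

\section{Proofs from Section~\ref{sec:rep}}
\label{app:rep}

\subsection{Proof of Theorem~\ref{thm:rep}}

A \emph{ranking} is a map $r:\{0,1\}^\X\to\{-1,0,\dots,d\}$. Given a ranking, write
\begin{equation*}
\F=\{f:r(f)\ge0\}\qquad\text{and}\qquad[\sigma]=\{f\in\F:f\supseteq\sigma\}.
\end{equation*}
Let $V\subseteq\F$ and $c\ge0$. A \emph{$c$-witness} in $V$ is a decision tree together with, for each leaf $v$, a function $f_v\in V$ that reaches $v$ and satisfies
\begin{equation*}
\mathrm{depth}(v)+r(f_v)\ge c.
\end{equation*}
Let $D(V)$ be the supremum of the $c$ for which $V$ has a $c$-witness, and set $D(\emptyset)=-1$. A $c$-witness can always be cut off at depth $c$, because the members of $\F$ have nonnegative rank.

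The quantity $D(V)$ is monotone in $V$. The tree with a single leaf shows that $D(V)\ge r(f)$ for all $f\in V$. Write $V_{x,b}=\{f\in V:f(x)=b\}$. Joining two witnesses under a root that carries $x$ shows that, for nonempty $V$ with $D(V)<\infty$,
\begin{equation}
\label{eq:halving}
\min\big(D(V_{x,0}),D(V_{x,1})\big)\le D(V)-1\qquad\text{for every }x\in\X.
\end{equation}

\begin{lemma}
\label{lem:rank}
For every $p\ge d+1$, there is a ranking with the following properties.
\begin{enumerate}
\item $\HH\subseteq\F$, and every member of $\F$ is $p$-locally realizable.
\item $D(\F)\le d$.
\item For every $f\in\{0,1\}^\X$, there is a set $U_f$ of at most $p$ points such that $B_f=[f|_{U_f}]$ satisfies $D(B_f)=r(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the rankings that satisfy items 1 and 2 pointwise. The ranking that is $0$ on $\HH$ and $-1$ elsewhere is one of them, since it has $D(\F)=\ld(\HH)$. The pointwise maximum of a nonempty chain of such rankings clearly satisfies item 1. It also satisfies item 2, because a $(d+1)$-witness involves finitely many functions and would already be a witness for some member of the chain. By Zorn's lemma, there is a maximal ranking $r$. We show that it satisfies item 3.

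Fix $f$ and let $c=\min_{|U|\le p}D([f|_U])$. Then $r(f)\le c\le d$. Suppose that $c>r(f)$, so that $c\ge0$. Let $r'$ be obtained from $r$ by raising the rank of $f$ to $c$. Below, $D$ and $[\cdot]$ still refer to $r$.

For every $U$ with $|U|\le p$, the set $[f|_U]$ is nonempty. So $f$ agrees on $U$ with a member of $\F$, and hence with a member of $\HH$. Thus $r'$ satisfies item 1.

Suppose that $r'$ has a $(d+1)$-witness. We may take its depth to be at most $d+1$. It is not a witness for $r$, so $f=f_v$ for some leaf $v$. This leaf is unique, because $f$ reaches only one leaf. Let $U$ be the set of points on the path to $v$. Since $|U|\le d+1\le p$, the set $[f|_U]$ has a $c$-witness for $r$. All functions of that witness reach $v$, and $\mathrm{depth}(v)+c\ge d+1$. Attaching it at $v$ therefore gives a $(d+1)$-witness for $r$, which is impossible.

So $r'$ satisfies item 2 as well, contradicting the maximality of $r$. Hence $c=r(f)$, and we let $U_f$ attain the minimum.
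\end{proof}

Fix this ranking and the sets $U_f$. Call $f$ a \emph{center} of $V\subseteq\F$ if $f\in V$ and $r(f)=D(V)$. Every $f\in\F$ is a center of $B_f$. If $f$ is a center of $V$, then $D(V_{x,f(x)})\ge r(f)=D(V)$. By~\eqref{eq:halving}, it follows that
\begin{equation}
\label{eq:center}
D\big(\{g\in V:g(x)\ne f(x)\}\big)\le D(V)-1\qquad\text{for every }x\in\X.
\end{equation}
In particular, every other member of $V$ has a smaller rank than $f$.

For $V\subseteq\F$, let $\one_V:\F\to\mathbb{R}$ be its indicator.

\begin{lemma}
\label{lem:independent}
The functions $\one_{B_f}$, $f\in\F$, are linearly independent.
\end{lemma}

\begin{proof}
Take a finite combination whose coefficients are not all zero. Among the functions with a nonzero coefficient, let $f$ have the largest rank. If $f\in B_g$ for some $g\in\F\setminus\{f\}$, then $r(g)>r(f)$, so the coefficient of $g$ is zero. The value of the combination at $f$ is therefore the coefficient of $f$, which is nonzero.
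\end{proof}

Set
\begin{equation*}
K=n+p(d+1),\qquad\theta=\eta/3,\qquad\lambda=2K/\theta=6K/\eta.
\end{equation*}
We work with finitely supported signed measures $\mu$ on $\F$ and the norm $\|\mu\|=\sum_f|\mu(f)|$. Let $\mathbf{e}_f$ be the unit mass at $f$. By Lemma~\ref{lem:independent}, there is a unique linear map $\Lambda$ on the span of $\{\one_{B_f}:f\in\F\}$ such that
\begin{equation*}
\Lambda(\one_{B_f})=\lambda^{r(f)}\mathbf{e}_f.
\end{equation*}
Whenever $\one_{[\sigma]}$ lies in this span, define $\mu_\sigma=\Lambda(\one_{[\sigma]})$. In particular, $\mu_\sigma=0$ if $[\sigma]$ is empty.

The next fact follows by ordering $U$ and splitting according to the first point of disagreement.

\begin{fact}
\label{fact:split}
Let $\sigma$ be a pattern, $f$ a function and $U$ a finite set. Then $\{g\in[\sigma]:g|_U\ne f|_U\}$ is a disjoint union of at most $|U|$ nonempty sets $[\tau]$ with $|\tau|\le|\sigma|+|U|$. Each of them is contained in $\{g\in[\sigma]:g(x)\ne f(x)\}$ for some $x\in U$.
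\end{fact}

We now show that $\mu_\sigma$ is defined and is close to a nonnegative measure on $[\sigma]$.

\begin{lemma}
\label{lem:positive}
Let $c=D([\sigma])\ge0$, and suppose that $|\sigma|\le n+p(d-c)$. Then $\mu_\sigma$ is defined. Moreover, there is a nonnegative, finitely supported measure $\nu_\sigma$ on $[\sigma]$ with
\begin{equation*}
1\le\|\nu_\sigma\|\le\lambda^c\qquad\text{and}\qquad\|\mu_\sigma-\nu_\sigma\|\le\theta\|\nu_\sigma\|.
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $c$. Call a pattern $\tau$ \emph{lower} if $0\le D([\tau])\le c-1$ and $|\tau|\le|\sigma|+p$. There are no lower patterns when $c=0$, so the argument below includes the base case. A lower pattern satisfies $|\tau|\le n+p(d-D([\tau]))$. The induction hypothesis therefore applies to it and gives
\begin{equation}
\label{eq:lower}
\|\mu_\tau\|\le(1+\theta)\lambda^{c-1}\le2\lambda^{c-1}.
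\end{equation}

\emph{Case 1: $[\sigma]$ has a center $f$.} Then $r(f)=D(B_f)=c$. Write
\begin{equation*}
\one_{[\sigma]}=\one_{B_f}+\one_{[\sigma]\setminus B_f}-\one_{B_f\setminus[\sigma]}.
\end{equation*}
The set $[\sigma]\setminus B_f$ consists of the members of $[\sigma]$ that disagree with $f$ somewhere on $U_f$. By Fact~\ref{fact:split} and~\eqref{eq:center} with $V=[\sigma]$, it is a disjoint union of at most $p$ sets $[\tau]$ with $\tau$ lower. The set $B_f\setminus[\sigma]$ consists of the members of $B_f$ that disagree with $f$ somewhere on $\dom(\sigma)$. By Fact~\ref{fact:split} and~\eqref{eq:center} with $V=B_f$, it is a disjoint union of at most $|\sigma|$ such sets.

Hence $\mu_\sigma$ is defined. Let $\nu_\sigma=\lambda^c\mathbf{e}_f$. Since $p+|\sigma|\le K$, inequality~\eqref{eq:lower} gives
\begin{equation*}
\|\mu_\sigma-\nu_\sigma\|\le2K\lambda^{c-1}=\theta\lambda^c.
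\end{equation*}

\emph{Case 2: $[\sigma]$ has no center.} By~\eqref{eq:halving}, we can choose a label $f(x)$ for every $x\in\X$ such that
\begin{equation}
\label{eq:soa}
D\big(\{g\in[\sigma]:g(x)\ne f(x)\}\big)\le c-1.
\end{equation}
For $x\in\dom(\sigma)$, this forces $f(x)=\sigma(x)$, so $f$ extends $\sigma$. If $r(f)\ge c$, then $f$ would belong to $[\sigma]$ and be its center. Hence $D(B_f)=r(f)\le c-1$.

It follows that $[\sigma]\cap B_f=[\sigma\cup f|_{U_f}]$ is empty or is given by a lower pattern. By Fact~\ref{fact:split} and~\eqref{eq:soa}, the set $[\sigma]\setminus B_f$ is a disjoint union of at most $p$ sets given by lower patterns. So $[\sigma]$ is a disjoint union of at least one and at most $p+1$ sets $[\tau]$ with $\tau$ lower.

Thus $\mu_\sigma=\sum_\tau\mu_\tau$ is defined. Let $\nu_\sigma=\sum_\tau\nu_\tau$. Norms of nonnegative measures add, so
\begin{equation*}
1\le\|\nu_\sigma\|\le(p+1)\lambda^{c-1}\le\lambda^c
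\qquad\text{and}\qquad
\|\mu_\sigma-\nu_\sigma\|\le\theta\sum_\tau\|\nu_\tau\|=\theta\|\nu_\sigma\|.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
By Lemma~\ref{lem:positive}, the measure $\mu_\sigma$ is defined whenever $|\sigma|\le n$. Let $M(\sigma)=\sum_f\mu_\sigma(f)$ be its total mass. If $[\sigma]$ is empty, then $M(\sigma)=0$. Otherwise,
\begin{equation}
\label{eq:mass}
0<(1-\theta)\|\nu_\sigma\|\le M(\sigma)\le(1+\theta)\|\nu_\sigma\|.
\end{equation}
Define $m(\sigma)=M(\sigma)/M(\emptyset)$ and, when $[\sigma]$ is nonempty, $\pi_\sigma=\nu_\sigma/\|\nu_\sigma\|$. The support of $\pi_\sigma$ lies in $[\sigma]$, so it consists of $p$-locally realizable functions that extend $\sigma$.

Fix $W\supseteq\dom(\sigma)$ with $|W|\le n$, and let $\tau$ range over the extensions of $\sigma$ to $W$ with $[\tau]\ne\emptyset$. The sets $[\tau]$ partition $[\sigma]$. By the linearity of $\Lambda$,
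\begin{equation}
\label{eq:additive}
\mu_\sigma=\sum_\tau\mu_\tau.
\end{equation}
Taking total masses proves~\eqref{eq:exact}.

Now let $[\sigma]$ be nonempty. By Lemma~\ref{lem:positive}, inequality~\eqref{eq:mass} and $\theta\le1/3$,
\begin{equation*}
\|\mu_\sigma-M(\sigma)\pi_\sigma\|\le\|\mu_\sigma-\nu_\sigma\|+\big|\|\nu_\sigma\|-M(\sigma)\big|\le2\theta\|\nu_\sigma\|\le3\theta M(\sigma).
\end{equation*}
The same bound holds for each $\tau$. Together with~\eqref{eq:additive}, this gives
\begin{equation*}
\Big\|M(\sigma)\pi_\sigma-\sum_\tau M(\tau)\pi_\tau\Big\|\le3\theta M(\sigma)+3\theta\sum_\tau M(\tau)=2\eta M(\sigma).
\end{equation*}
Dividing by $2M(\sigma)$ proves~\eqref{eq:approx}.

Finally, a realizable $\sigma$ has $[\sigma]\ne\emptyset$, since $\HH\subseteq\F$. Therefore
\begin{equation*}
m(\sigma)\ge\frac{1-\theta}{(1+\theta)\lambda^d}\ge\frac1{2\lambda^d}.\qedhere
\end{equation*}
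\end{proof}

\subsection{Proof of Theorem~\ref{thm:replower}}

\begin{proof}
For the first statement, take a tree that shows $\ld(\HH)=d$. Walk down from its root, always choosing the label that gives the smaller mass. By~\eqref{eq:exact}, each step at least halves the mass. We end at a realizable pattern of mass at most $2^{-d}$.

For the second statement, we use the lines of~\citet{feldman2015}. Let $\mathbb{F}$ be a finite field with $M\ge\max(n,4/\eta)$ elements. The domain consists of $d/2$ disjoint copies of $\mathbb{F}^2$. A hypothesis chooses a non-vertical line in each copy and equals $1$ exactly on these lines. Two positive points determine a line, so two mistakes per copy suffice for online learning. Each copy also contains two shattered points. Hence the Littlestone dimension is $d$. Consider a representation of size at most $s$.

In each copy, choose $\lfloor2n/d\rfloor\ge\sqrt n$ points on one vertical line. In total, these are at most $n$ points, and they carry at least $n^{d/4}$ realizable patterns. The masses of these patterns sum to at most $1$, so $s\ge\frac d4\ln n$.

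Next, let $t=\lceil4\ln(1/\eta)\rceil$. We claim that, for every distribution $\pi$ over functions on $\mathbb{F}^2$, some realizable pattern $\xi$ with $|\xi|\le t$ has $\Pr_{f\sim\pi}[f\supseteq\xi]\le2\eta$.

To prove this, draw a uniform non-vertical line, and then draw $t$ independent examples labeled by it. Each example is uniform on the line with probability $1/2$ and uniform off the line otherwise. Fix $f$. Let $\alpha$ be its average over $\mathbb{F}^2$, and let $Y$ be its average over the line. The points of the line with different first coordinates are pairwise independent. Hence $\E[Y]=\alpha$ and $\mathrm{Var}(Y)\le1/(4M)$. Given the line, $f$ is correct on one example with probability
\begin{equation*}
\frac Y2+\frac12\left(1-\frac{M\alpha-Y}{M-1}\right)=\frac12+\frac{M(Y-\alpha)}{2(M-1)}\le\frac12+|Y-\alpha|.
\end{equation*}
By Chebyshev's inequality, $f$ is correct on all $t$ examples with probability at most $4/M+(3/4)^t\le2\eta$. Averaging over $f\sim\pi$ proves the claim.

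Now start with $\sigma=\emptyset$ and visit the copies in turn. In each copy, apply the claim to the restriction of $\pi_\sigma$ to that copy, and obtain $\xi$. Use~\eqref{eq:approx} with $W=\dom(\sigma\cup\xi)$. The mixture there gives the event $\{f\supseteq\xi\}$ probability exactly $m(\sigma\cup\xi)/m(\sigma)$, so this ratio is at most $3\eta$. Replace $\sigma$ by $\sigma\cup\xi$ and continue.

The final pattern is realizable, has at most $td/2\le n$ points, and has mass at most $(3\eta)^{d/2}\le\eta^{d/4}$. Thus $s\ge\frac d4\ln(1/\eta)$. Averaging the two bounds on $s$ completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:reduction}}
\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:silent}}

\begin{proof}
Fix the coins of the client. Consider the pool that executes silent calls, and condition on a sequence of answers of positive probability. These answers determine all calls made so far, including the silent ones. They therefore determine the set $W$ and the intervals $I(\tau)$.

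Let $V\subseteq W$ be the set of points of the calls that were not silent. For a hidden expert $j$, let $\sigma_j$ be the pattern of its advice on $V$. The event on which we condition is an intersection of $N$ events, each concerning only the seed and the coins of one expert. For a hidden expert $j$, the event is
\begin{equation*}
u_j\in\bigcup_\tau I(\tau),
\end{equation*}
where $\tau$ ranges over the extensions of $\sigma_j$ to $W$. By~\eqref{eq:exact}, this union has length $m(\sigma_j)$. Conditionally, the seeds of the hidden experts are therefore independent and uniform on their unions. We now compute the distribution of the next answer.

Suppose that the next call is $\query(x)$ and is not silent. The advice of the revealed experts is determined by the view. So is that of the hidden experts if $x\in V$. If $x\notin V$, the hidden experts answer independently. By~\eqref{eq:exact}, expert $j$ answers $b$ with probability
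\begin{equation*}
\frac{m(\sigma_j\cup\{x\mapsto b\})}{m(\sigma_j)}.
\end{equation*}
This holds whether or not $x\in W$, and the expression does not involve $W$.

Suppose that the next call is $\reveal(j)$. If $j$ is already revealed, the answer is determined by the view. Otherwise its distribution is $\sum_\tau\frac{m(\tau)}{m(\sigma_j)}\pi_\tau$, which is within $\eta$ of $\pi_{\sigma_j}$ by~\eqref{eq:approx}.

The same computation applies to the pool that ignores silent calls, with $W=V$. So, given equal views, the next answers of the two pools have the same distribution, except when a hidden expert is revealed. In that case they are within $\eta$. We couple the answers one at a time. At most $k$ experts are revealed, so the views differ with probability at most $k\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Split $[0,1)$ into $G$ cells of equal length, and split the experts into $k+1$ groups of equal size. The seeds of a given group miss a given cell with probability at most $\exp(-N/((k+1)G))\le\beta/((k+1)G)$. By the union bound, with probability at least $1-\beta$ every cell contains at least $k+1$ seeds.

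Assume this, and let $W$ be the set of points at the end of any interaction. For $h\in\HH$, the interval $I(h|_W)$ has length at least $e^{-s}\ge2/G$. It contains a whole cell, and hence the seed of an expert that was never revealed. Intervals are only ever subdivided, so this expert agreed with $h$ on every query.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
Apply Theorem~\ref{thm:rep} with $n=q(T+1)$ and $\eta=\beta/(k+1)$. Let $s$ be the size bound stated there, and choose $N$ as in Lemma~\ref{lem:cover}. Then $\ln N$ has the claimed order. Items 2 and 3 follow from the definition of the pool and Lemma~\ref{lem:cover}. Let $\zeta=k\eta$, so that $\zeta\le\beta$, and $\zeta=0$ if $k=0$.

For item 1, let $R_1$ and $R_2$ be the two distributions that must be compared. We will find distributions $R_1',R_2'$ that satisfy the $(\varepsilon,\delta)$ inequality and have $\tv(R_b,R_b')\le\zeta$. This suffices, because every event $O$ then satisfies
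\begin{equation*}
R_1(O)\le R_1'(O)+\zeta\le e^\varepsilon R_2'(O)+\delta+\zeta\le e^\varepsilon R_2(O)+\delta+(1+e^\varepsilon)\zeta.
\end{equation*}

\emph{Fixed streams.} Let $S_1,S_2$ be neighbors, and let $R_b$ be the output distribution on $S_b$. The set $W$ of points that occur in either stream has at most $n$ elements. Let $R_b'$ be the output distribution when the run on $S_b$ is preceded by silent queries to all of $W$, in an order that does not depend on $b$. Lemma~\ref{lem:silent} gives $\tv(R_b,R_b')\le\zeta$.

After these silent queries, no new point is ever queried, so the patterns $\tau_j$ never change. We may therefore draw $f_j\sim\pi_{\tau_j}$ for all $j$ at once, without changing $R_b'$. The distribution of the list $(f_1,\dots,f_N)$ does not depend on $b$. Given the list, $\A$ runs on one of two fixed neighboring advice streams, and the output is a fixed function of its messages. The privacy of $\A$ gives the $(\varepsilon,\delta)$ inequality for each list. Averaging over the list gives it for $R_1'$ and $R_2'$.

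\emph{Adaptive streams.} Let $\adv$ be a privacy adversary against $\A^\HH$, and let $R_b$ be the distribution of its view. We define an adversary $\adv'$ against $\A$ that simulates both $\adv$ and a pool. When $\A$ outputs a message, $\adv'$ reveals the named experts and passes the message and the functions to $\adv$. When $\adv$ proposes two records, $\adv'$ queries the points of the first record and then those of the second. It proposes the two resulting advice records.

Repeated queries receive the same advice, so equal records give equal advice records. Hence $\adv'$ is a legal adversary, and it queries at most $n$ distinct points. Let $R_b'$ be the distribution of the view of the simulated $\adv$. This view is a function of the view of $\adv'$. By the adaptive privacy of $\A$, the distributions $R_1'$ and $R_2'$ satisfy the $(\varepsilon,\delta)$ inequality.

Now fix $b$, and regard $\A$ and $\adv$ together as a client of the pool. The answers to the queries for the record with index $3-b$ reach neither $\A$ nor $\adv$. So these calls are silent. If the pool ignores them, we obtain exactly the game between $\adv$ and $\A^\HH$ with parameter $b$. Lemma~\ref{lem:silent} gives $\tv(R_b,R_b')\le\zeta$.

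For item 4, regard $\A$ and the adversary together as a client. If the adversary is oblivious, silently query all points of the stream at the start. If it is adaptive, the record of round $t$ does not depend on the message of that round. We let the adversary choose it first and silently query its points at the start of the round. In both cases, the advice on a point is fixed by its first query, because a later call to $\reveal$ returns a function that extends the current pattern. Lemma~\ref{lem:silent} bounds the distance to the original run by $\beta$. Items 2 and 3 still hold, since they hold for every client.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

\begin{lemma}
\label{lem:proper}
Let $\gamma\in(0,1)$ and $p\ge c_0(2d/\gamma)\ln(2/\gamma)$. For every $p$-locally realizable $f$, there is a finitely supported distribution $P_f$ on $\HH$ such that $\Pr_{h\sim P_f}[h(x)\ne f(x)]\le\gamma$ for all $x\in\X$.
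\end{lemma}

\begin{proof}
Let $\G$ consist of the functions $x\mapsto\I[h(x)\ne f(x)]$ for $h\in\HH$. It has Littlestone dimension $d$, and hence VC dimension at most $d$. Let $\D$ be a finitely supported distribution on $\X$, and apply Theorem~\ref{thm:net} with $\alpha=\gamma/2$. The resulting set $U$ has at most $p$ points, so some $g\in\G$ vanishes on it. Thus $\inf_{g\in\G}\E_{x\sim\D}[g(x)]\le\gamma/2$ for every $\D$. By Theorem~\ref{thm:minimax}, some finitely supported distribution on $\G$ has mean at most $\gamma$ at every point. Let $P_f$ be the corresponding distribution on $\HH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\gamma=1/(4T)$ and $\beta=\min(\delta,1/T)/8$. Choose an integer $p=O(dT\log T)$ that is at least $d+1$ and satisfies Lemma~\ref{lem:proper}. Apply Theorem~\ref{thm:transfer} with $q=1$ and $k=T$. This gives $\ln N=O(d\log(dT/\delta))$.

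The learner runs $\A^\HH$, with the losses $\ell_t(j)=\I[a_t(j)\ne y_t]$, where $a_t=\query(x_t)$. When $\A^\HH$ outputs $i_t$ and $f_{i_t}$, the learner publishes a fresh draw $h_t\sim P_{f_{i_t}}$. It is therefore proper.

For privacy, the draws $h_t$ are post-processing. In the adaptive game, the adversary can perform them itself. Since $(1+e^\varepsilon)\beta\le\delta$, item 1 follows from Theorem~\ref{thm:transfer}.

For utility, fix a regime in which $\A$ has regret at most $R$. The all-zero loss sequence shows that $R\ge0$. Fix an $L$-bounded adversary against the learner. Let $\opt_\kappa$ be the benchmark for $\HH$, let $\opt_\kappa'$ be the benchmark for the experts, and define
\begin{equation*}
Z=\sum_{t=1}^T\ell_t(i_t)-\opt_\kappa\in[-T,T].
\end{equation*}
By item 2 of Theorem~\ref{thm:transfer}, we have $\ell_t(i_t)=\I[f_{i_t}(x_t)\ne y_t]$. The point $x_t$ is chosen without seeing $h_t$, so $\Pr[h_t(x_t)\ne f_{i_t}(x_t)]\le\gamma$. The regret of the learner is thus at most $\E[Z]+\gamma T$.

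Treat the draws $h_t$ as part of the adversary, and pass to the modified run in item 4 of Theorem~\ref{thm:transfer}. This changes $\E[Z]$ by at most $2\beta T$. In the modified run, fix good seeds. The adversary and the pool together form an OPE adversary of the same type. In the oblivious case, all losses are fixed before $\A$ starts. In the adaptive case, $\ell_t$ is fixed before $i_t$ is output.

Each $h\in\HH$ has the same losses as some expert. Hence $\opt_\kappa'\le\opt_\kappa\le L$, whatever $\A$ outputs. This OPE adversary is therefore $L$-bounded, and
\begin{equation*}
\E[Z\mid\text{seeds}]\le\E\left[\sum_{t=1}^T\ell_t(i_t)-\opt_\kappa'\ \middle|\ \text{seeds}\right]\le R.
\end{equation*}
The seeds fail to be good with probability at most $\beta$, and then $Z\le T$. Altogether, the regret of the learner is at most $R+3\beta T+\gamma T\le R+1$.

For the converse, let $\X=\{0,1\}^{2^d}$, and let $\HH$ consist of the $2^d$ coordinate functions. This class shatters $d$ points and has $2^d$ members, so its Littlestone dimension is $d$. Present a loss vector $\ell_t$ to a proper learner as the example $(\ell_t,0)$. The $j$-th coordinate function errs on it exactly when $\ell_t(j)=1$. Hence the learner is an OPE algorithm with the same guarantees.
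\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Apply Theorem~\ref{thm:complete}, with $\delta/2$ in place of $\delta$, to the algorithms in Theorem~\ref{thm:ope}. Then substitute $\log N=O(d\log(dT/\delta))$.
\end{proof}

\section{Proofs from Section~\ref{sec:pure}}
\label{app:pure}

\begin{proof}[Proof of Theorem~\ref{thm:hosted}]
Regard Algorithm~\ref{alg:hosted} as an advice algorithm with at most $T+Q+1$ steps. Its records are the training examples and the requests, and the requests are flagged as public. The answer to a request is the next message. No expert is ever named, so $k=0$. Apply Theorem~\ref{thm:transfer} with $q=1$, $p=d+1$ and $\beta=1/T$. Then
\begin{equation*}
\ln N=O\big(d\log(d(T+Q))\big).
\end{equation*}
Our learner is the lifted algorithm, except that a request repeated within a round receives its earlier answer. This rule uses only the view of the adversary, so it does not affect privacy.

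Let $\ell_t$ be the loss vector of the $t$-th training example. During round $t$, the private weights are
\begin{equation*}
w_t(j)=\frac1{Z_t}\exp\Big(-\rho\sum_{u<t}\ell_u(j)\Big),\qquad\text{where}\quad Z_t=\sum_{j=1}^N\exp\Big(-\rho\sum_{u<t}\ell_u(j)\Big).
\end{equation*}

\emph{Privacy.} By Theorem~\ref{thm:transfer}, it suffices to show that Algorithm~\ref{alg:hosted} is adaptively $(\varepsilon,0)$-DP. Fix the coins of the adversary and a complete sequence of outcomes of $\abt$. These determine all requests and answers, all values of $v$, and two training streams that differ in at most one example.

The weights $w_t,w_t'$ for these streams satisfy $w_t'(j)\ge e^{-2\rho}w_t(j)$ for all $j$. Hence $\tv(w_t,w_t')\le2\rho$, and corresponding submitted values differ by at most $2\rho$. There are at most $C$ instances of $\abt$, with independent noise. By Lemma~\ref{lem:svt}, the probabilities of the fixed sequence of outcomes differ by a factor of at most $(e^{\varepsilon/C})^C=e^\varepsilon$. The view is a function of the coins and these outcomes, which proves privacy.

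\emph{Bounding the noise.} The actual run draws at most $2Q+3C$ Laplace variables. Each of the $T$ hypothetical requests draws at most $2+3C$ more. In total, there are at most $8C(T+Q)$ of them, each of scale at most $8\rho C/\varepsilon$. By the choice of $\rho$, with probability at least $1-1/T$ they all have absolute value at most $1/32$.

Assume this event, and assume that the seeds are good. An outcome $\top$ then implies $\langle w_t-v,b\rangle\ge1/16$, and an outcome $\bot$ implies $\langle w_t-v,b\rangle\le3/16$. Since the examples are realizable, some expert has no loss. Hence
\begin{equation*}
N=Z_1\ge Z_2\ge\dots\ge Z_{T+1}\ge1.
\end{equation*}

\emph{The counter never reaches $C$.} The following argument applies to the actual run, and also to any prefix of it followed by a hypothetical request. Say that round $t$ is in phase $\lfloor32\ln Z_t\rfloor$. The phase changes at most $\lfloor32\ln N\rfloor$ times.

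Let $\bar w$ be the private weights in the first round of a phase. In every round $t$ of that phase, $w_t(j)\le e^{1/32}\bar w(j)$ for all $j$, so $\tv(w_t,\bar w)\le1/32$. Every update of $v$ in the phase therefore has $\langle\bar w-v,b\rangle\ge1/32$. Let $v'$ be the result of such an update, before any reset. By Hoeffding's lemma,
\begin{equation*}
\mathrm{KL}(\bar w\,\|\,v)-\mathrm{KL}(\bar w\,\|\,v')
=\frac{\langle\bar w,b\rangle}8-\ln\sum_{j=1}^Nv(j)e^{b(j)/8}
\ge\frac{\langle\bar w-v,b\rangle}8-\frac1{512}\ge\frac1{512}.
\end{equation*}

Group the updates into consecutive blocks of $J$. Each block starts with $v$ uniform, where $\mathrm{KL}(\bar w\,\|\,v)\le\ln N<J/512$. So a complete block cannot lie within one phase. Each complete block thus contains its own change of phase, and there are at most $\lfloor32\ln N\rfloor$ complete blocks. It follows that $c<C$ at all times.

\emph{Counting mistakes.} Since $c<C$, every computed answer follows two outcomes $\bot$. At that moment, $|\langle w_t-v,a\rangle|\le3/16$. The prediction for $x_t$ is such an answer from round $t$, given either to the hypothetical request or to an earlier request at $x_t$. In both cases, its advice $a$ is the advice that the pool returns for the training example.

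If the prediction is wrong, then $\langle v,\ell_t\rangle\ge1/2$ at that moment. Since $\ell_t\in\{a,\one-a\}$, we get $\langle w_t,\ell_t\rangle\ge5/16$. Using $1-e^{-\rho}\ge\rho/2$,
\begin{equation*}
Z_{t+1}=Z_t\big(1-(1-e^{-\rho})\langle w_t,\ell_t\rangle\big)\le Z_te^{-5\rho/32}.
\end{equation*}
So there are at most $32\ln N/(5\rho)$ mistakes. Our two assumptions fail with total probability at most $2/T$. The expected number of mistakes is therefore at most
\begin{equation*}
\frac{32\ln N}{5\rho}+2=O\left(\frac{\log^3N\cdot\log(CT(T+Q))}{\varepsilon}\right)=O\left(\frac{d^3\log^4(d(T+Q))}{\varepsilon}\right).\qedhere
\end{equation*}
\end{proof}

\end{document}
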